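# Order-Sharp Conditions for Power Flow Solvability Under Increasing Controlled Voltages in Two Classes of Lossless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Raising all controlled voltages in proportion is generally expected to preserve power flow solvability. We ask how lightly stressed an operating point must be for this to be guaranteed. We answer up to absolute constants for two classes of lossless, inductive, shunt-free $n$-bus networks, at operating points whose angles do not wind around any loop. If every bus is voltage controlled, the threshold is a largest line angle of order $n^{-1/3}$. If the slack bus is the only voltage-controlled bus and the only source of reactive power, it is a largest voltage drop of order $n^{-1/2}$. Below these thresholds, every proportional voltage increase preserves solvability. Above them, we construct networks in which an increase removes all solutions, stable or not. For the first class we also determine exactly which sets of voltage levels can be the solvable ones.

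## I. Introduction

Raising generator voltages and shedding load are standard defenses against voltage collapse. When applied uniformly they are equivalent, since multiplying the slack and PV bus voltages by $\beta$ has the same effect on solvability as multiplying the injections by $t=\beta^{-2}$. Molzahn, Lesieutre, and DeMarco [1] built their controlled voltage margin on this family of problems. They showed that a lossless inductive network is solvable for large $\beta$, and they used semidefinite programming to find a level below which it is insolvable. Between these extremes they relied on the observation that solutions seldom disappear as the voltage rises.

This observation is a theorem for lossless radial networks with fixed voltage magnitudes [2], and for direct-current grids, whose solvable injections form a convex set [3]. It cannot be taken for granted elsewhere. The power flow solution space can have holes [4]. Reducing an individual load can violate line limits in the linearized model [5], and the angle condition around a loop can rule out otherwise admissible flows [6].

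Norm conditions on the injections guarantee solvability along a whole ray, but at a cost in network size. The explicit $\infty$-norm test of [7] admits linearized line angles only of order $n^{-1/2}$ on a ring with one very weak line. The quantity that the no-load test of [8] requires to be below $1/4$ is of order $\sqrt{n\delta}$ on chains like those of Section IV-C, where $\delta$ is the voltage drop. That test therefore stops at $\delta$ of order $1/n$. Recent convex methods [9], [10] give tight tests for small-angle solutions at a specified injection. We know of no earlier work that determines how much stress at one operating point is compatible with solvability at every higher voltage.

In this paper, we answer that question for lossless, inductive, shunt-free networks and operating points without winding.

1. **All buses voltage controlled.** Let the line angles be at most $\gamma\le\pi/6$, and let $t\le 1$. A stable solution exists if $(n-1)\gamma^3t(1-t^2)\le\pi/2$. There are networks with no solution at all whenever this quantity is at least $1134$ (Theorems 1 and 3).
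2. **One slack bus and PQ buses with $Q_i\le0$.** Let the voltage drops be at most $\delta\le1/10$. Every voltage increase preserves solvability if $n\delta^2\le10^{-8}$. This can fail if $n\delta^2\ge5\cdot10^6$, even when no PQ bus generates power (Theorems 2 and 4).
3. **Solvable voltage sets.** For voltage-controlled networks with nonzero injections, the sets of solvable $\beta$ are exactly the finite unions of closed intervals that are bounded away from zero and unbounded above (Theorem 5).

The first model is also the Kuramoto model with coupling strength $\beta^2$. Thus an arbitrarily flat phase-locked state can exist while a one percent stronger coupling admits no phase-locked state.

These are worst-case laws. The exponents are sharp, but the constants are not, and the counterexamples use lines of very different strengths.

Section II describes the models. Section III proves the conditions for persistence, and Section IV proves their sharpness. Section V characterizes the solvable voltage sets. Section VI gives a lossy numeric example, and Section VII concludes.

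## II. Overview of the Models

The network is connected and has buses $0,\dots,n-1$, with bus $0$ as the slack bus. Line $\{i,k\}$ has admittance $-jb_{ik}$ with $b_{ik}>0$, and there are no shunts. For a vector $f$ indexed by buses, write $f_{ik}=f_i-f_k$ and $(Lf)_i=\sum_kb_{ik}f_{ik}$.

In a *voltage-controlled network*, every non-slack bus is a PV bus. After the base-case voltage magnitudes are absorbed into $b_{ik}$, the equations are

$$\sum_k b_{ik}\sin\theta_{ik}=tP_i\quad(i\ne0),\qquad\theta_0=0.\tag{1}$$

In a *load network*, every non-slack bus is a PQ bus with $Q_i\le0$, and $P_i$ may have either sign. With phasors $v_i=V_ie^{j\theta_i}$ measured relative to the slack bus voltage, the equations are

$$\bar v_i(Lv)_i=ts_i\quad(i\ne0),\qquad s_i=Q_i+jP_i,\qquad v_0=1.\tag{2}$$

An *operating point* is a solution at $t=1$, marked by a star, together with a choice of real angles $\theta^*\in\mathbb R^n$. Its *line angles* are the real numbers $|\theta^*_{ik}|$, not reduced modulo $2\pi$. Small line angles therefore exclude winding. Raising the controlled voltages corresponds to $t<1$.

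We use one standard fact from circuit theory. Give the lines any positive conductances $c_{ik}$, and let $h$ be the potential of a unit current from bus $x$ to bus $y$. Current flows toward lower potential, so it is a convex combination of simple paths from $x$ to $y$. Hence

$$\sum_{\{i,k\}}c_{ik}|h_{ik}|\le n-1.\tag{3}$$

If $x$ and $y$ are adjacent, $n$ may be replaced by the length $\ell$ of the longest cycle. We set $\ell=2$ for a radial network.

## III. Sufficient Conditions for Solution Persistence

Both proofs take $t\theta^*$ as a first guess, bound the correction using (3), and apply Brouwer's fixed point theorem.

### A. Voltage-Controlled Networks

**Theorem 1.** *Let a voltage-controlled network have an operating point with line angles at most $\gamma\le\pi/6$. Let $0\le t\le1$ and $\Lambda=(\ell-1)\gamma^3t(1-t^2)$. If $\Lambda\le\pi/2$, then (1) has a solution with $|\theta_{ik}-t\theta^*_{ik}|\le\Lambda/3$ on every line. In particular, if $(\ell-1)\gamma^3\le4$, the network is solvable for every $\beta\ge1$.*

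*Proof.* Put $d_{ik}=t\sin\theta^*_{ik}-\sin(t\theta^*_{ik})$. Integrating $|\cos tx-\cos x|\le(1-t^2)x^2/2$ gives

$$|d_{ik}|\le t(1-t^2)\gamma^3/6.$$

Let $\Psi$ be the compact convex set of vectors $\psi$ with $\psi_0=0$ and $|\psi_{ik}|\le\pi/6$ on every line. As in [7], we absorb the nonlinearity into the line weights, here expanding about $t\theta^*$. For $\psi\in\Psi$, set

$$\kappa_{ik}=\int_0^1\cos(t\theta^*_{ik}+\tau\psi_{ik})\,d\tau\ \ge\ \tfrac12 .$$

Let $\psi'$ be the unique solution of

$$\sum_kb_{ik}\kappa_{ik}\psi'_{ik}=\sum_kb_{ik}d_{ik}\quad\text{for all }i,\qquad\psi'_0=0.\tag{4}$$

It exists because the right sides sum to zero, and it depends continuously on $\psi$.

For a line $\{x,y\}$, let $h$ be the potential of the unit current from $x$ to $y$ with conductances $b_{ik}\kappa_{ik}$. Multiply (4) by $h_i$, sum over $i$, and apply (3):

$$|\psi'_{xy}|=\Big|\sum_{\{i,k\}}b_{ik}h_{ik}d_{ik}\Big|\le2(\ell-1)\max|d_{ik}|\le\frac\Lambda3\le\frac\pi6 .$$

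Thus $\psi\mapsto\psi'$ has a fixed point in $\Psi$. Since $\kappa_{ik}\psi_{ik}=\sin(t\theta^*_{ik}+\psi_{ik})-\sin(t\theta^*_{ik})$, the vector $\theta=t\theta^*+\psi$ solves (1). The last claim follows from $t(1-t^2)\le2/(3\sqrt3)$. ∎

These solutions have line angles at most $\pi/3$. They are therefore stable and unique among solutions with such angles [7, Theorem 10]. For example, line angles of at most $10^\circ$ guarantee persistence in any voltage-controlled network whose cycles have at most 750 buses.

The proof also applies with $t\theta^*$ replaced by the solution $\hat\theta$ of the linearized equations and with $d_{ik}=\hat\theta_{ik}-\sin\hat\theta_{ik}$. It then gives solvability whenever $|\hat\theta_{ik}|\le\gamma\le\pi/6$ and $(\ell-1)\gamma^3\le\pi/2$. This raises the worst-case order $n^{-1/2}$ of the test in [7] to $n^{-1/3}$.

### B. A Norm for Load Networks

In a load network, angle errors depress voltages, and depressed voltages enlarge angles. We control both effects with one norm, a network analogue of the Green potential norms used for functions of bounded mean oscillation.

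Let $G$ be the inverse of $L$ with the slack row and column removed, bordered by zeros. Row $x$ of $G$ is the nonnegative potential of a unit current from $x$ to the slack bus. Products and functions of vectors are taken entrywise. Define

$$K[f]_i=\sum_kb_{ik}|f_{ik}|^2,\qquad\|\mu\|_G=\big\|G|\mu|\big\|_\infty,$$

$$E(f)=\|K[f]\|_G^{1/2},\qquad\|f\|=\|f\|_\infty+E(f).$$

The quantity $E(f)^2$ is the maximum of $\sum_{\{i,k\}}b_{ik}(g_i+g_k)|f_{ik}|^2$ over the rows $g$ of $G$. Hence $E$ is a seminorm, and the product rule for differences gives $\|fh\|\le\|f\|\,\|h\|$.

**Lemma 1.** *For real vectors $\mu$, $f$, and $\theta$,*

$$\|G\mu\|\le(1+\sqrt2)\|\mu\|_G,\qquad\|G(fL\theta)\|\le4\sqrt n\,E(\theta)\|f\|.\tag{5}$$

*Proof.* For real $u$ with $u_0=0$, the identity $L(u^2)=2uLu-K[u]$ gives

$$GK[u]=2G(uLu)-u^2\le2G(uLu).\tag{6}$$

For $u=G\mu$ we have $\|u\|_\infty\le\|\mu\|_G$, so (6) gives $E(u)^2\le2\|\mu\|_G^2$. This proves the first bound.

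Now let $g$ be row $x$ of $G$. Summation by parts gives

$$G(fL\theta)_x=\sum_{\{i,k\}}b_{ik}\theta_{ik}\Big(\frac{g_i+g_k}2f_{ik}+\frac{f_i+f_k}2g_{ik}\Big).$$

By the Cauchy–Schwarz inequality, the first part is at most $E(\theta)E(f)/2$ in absolute value. Using $|g_{ik}|\le g_i+g_k$ and (3), the second is at most

$$\|f\|_\infty\Big(\sum b_{ik}|g_{ik}|\Big)^{1/2}\Big(\sum b_{ik}(g_i+g_k)\theta_{ik}^2\Big)^{1/2}\le\sqrt n\,E(\theta)\|f\|_\infty .$$

With $M=\sqrt n\,E(\theta)$, we conclude that $\|G(fL\theta)\|_\infty\le M\|f\|$ for every $f$.

Put $u=G(fL\theta)$ and apply this bound to $uf$. Then (6) gives $E(u)^2\le2M\|f\|\,\|u\|$, so $E(u)\le M\|f\|+\|u\|/2$. Therefore $\|u\|\le4M\|f\|$. ∎

### C. Load Networks

**Theorem 2.** *Let a load network have an operating point with line angles at most $\pi$ and $V_i^*\ge1-\delta$ at every bus. If $n\delta^2\le10^{-8}$, then for every $0\le t\le1$, (2) has a solution with $|\log V_i|\le50\delta$ and $|\theta_i-t\theta_i^*|\le\sqrt\delta$.*

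*Proof.* We first convert the voltage bound into norm bounds. Note that $\delta\le10^{-4}$. The real part of (2) at $t=1$ reads $1-V^*=G\mu$, where

$$\mu_i=\sum_kb_{ik}V^*_k(1-\cos\theta^*_{ik})+|Q_i|/V^*_i\ \ge0 .$$

Hence $V^*\le1$ and $\|\mu\|_G\le\delta$. Put $\rho^*=\log V^*$. The inequality $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$ and Lemma 1 give, respectively,

$$E(\theta^*)^2\le5\delta,\qquad\|\rho^*\|\le\frac{\|1-V^*\|}{1-\delta}\le3\delta.\tag{7}$$

Next write $v=e^w$ with $w=\rho+j\theta$. At non-slack buses, (2) becomes

$$Lw=\Xi[w]+tse^{-2\rho},\qquad\Xi[w]_i=\sum_kb_{ik}\big(e^{w_{ki}}-1-w_{ki}\big).$$

Taylor's formula gives $|\Xi[w]|\le K[w]$ whenever $\|\rho\|_\infty\le1/3$, regardless of the angles.

Let $\nu^*=L\rho^*-\Xi[w^*]$, so that $se^{-2\rho^*}=\nu^*+jL\theta^*$. The real part of $\nu^*$ is $Q/V^{*2}$, and its imaginary part is $-\operatorname{Im}\Xi[w^*]$. Thus

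$$\|\nu^*\|_G\le\frac\delta{1-\delta}+5\delta+9\delta^2\le7\delta .$$

Set $\theta=t\theta^*+\psi$, $\chi=e^{2(\rho^*-\rho)}$, and $\nu=\Xi[w]+t\chi\nu^*$. The power flow equations take the fixed point form

$$\rho=G\operatorname{Re}\nu,\qquad\psi=G\operatorname{Im}\nu+tG\big((\chi-1)L\theta^*\big).\tag{8}$$

Consider the compact convex set where $\rho_0=\psi_0=0$, $\|\rho\|\le50\delta$, and $\|\psi\|\le\sqrt\delta$. On this set, submultiplicativity gives $\|\chi-1\|\le e^{106\delta}-1\le110\delta$. Consequently

$$\|\nu\|_G\le(50\delta)^2+(\sqrt5+1)^2\delta+1.1\cdot7\delta\le20\delta .$$

By (5) and (7), the first right side of (8) has norm at most $50\delta$. The second has norm at most

$$50\delta+440\,\delta\sqrt{5n\delta}\le\big(50\sqrt\delta+1000\sqrt n\,\delta\big)\sqrt\delta\le\sqrt\delta .$$

The set is therefore mapped continuously into itself, and (8) has a solution in it. ∎

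## IV. Solution Disappearance Proofs

To prove sharpness we must exclude every solution, including those with obtuse line angles or low voltages. Hardness constructions such as [11] restrict the solutions by imposing line limits. Our equations have no limits, so we use additional buses whose own power balance fails on the unwanted solutions.

### A. Voltage-Controlled Networks

**Theorem 3.** *Let $0<\gamma\le\pi/6$ and $n=7m+1$. There is a planar voltage-controlled $n$-bus network with an operating point whose bus angles and line angles are all at most $\gamma$ in absolute value, such that (1) has no solution at any $t\in(0,1)$ with*

$$(n-1)\gamma^3t(1-t^2)\ge1134.\tag{9}$$

*Proof.* Put $a=\gamma/3$. Join buses $0,1,\dots,3m$ in a chain with unit susceptances, and give them the angles $0,2a,a,0,2a,a,\dots,0$.

A *probe* on two chain buses is a new bus joined to both by lines of susceptance $\varepsilon=1/(100m^2)$. Its angle is their mean angle minus $2a$. Place a probe on every consecutive pair, and on the pairs $\{0,3r\}$ for $1\le r\le m$. Define the injections so that these angles solve (1) at $t=1$. This gives a planar network of $7m+1$ buses with the stated angle bounds.

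Suppose that $\theta$ solves (1) at some $t$ satisfying (9). Then $ma^3t(1-t^2)\ge6$, and in particular $1/m\le ta/190$.

The equation at a probe $p$ on buses $i$ and $k$ is

$$\sin\Big(\theta_p-\frac{\theta_i+\theta_k}2\Big)\cos\frac{\theta_{ik}}2=-t\sin2a\,\cos\frac{\theta^*_{ik}}2 .$$

Since $a\le\pi/18$, every probed pair satisfies

$$|\cos(\theta_{ik}/2)|\ge t\sin2a\cos a\ge1.9\,ta.\tag{10}$$

Next sum (1) over the chain buses $i,\dots,3m$. There are $8m$ probe lines, so

$$|\sin\theta_{i,i-1}-t\sin\theta^*_{i,i-1}|\le16m\varepsilon=0.16/m .$$

Let $F(x)=\arcsin(t\sin x)$ and $\omega_i=\arcsin(\sin\theta_{i,i-1})$. Both terms on the left have absolute value below $0.6$, where the arcsine has slope at most $1.25$. Hence

$$|\omega_i-F(\theta^*_{i,i-1})|\le0.2/m .$$

Since $F'(x)=t\big(1+(1-t^2)\tan^2x\big)^{-1/2}\le t$, it follows that $|\omega_i|\le2.1\,ta$.

Modulo $2\pi$, the step $\theta_{i,i-1}$ is either $\omega_i$ or $\pi-\omega_i$. The second choice gives $|\cos(\theta_{i,i-1}/2)|\le1.05\,ta$, contrary to (10). We may therefore take $\theta_i=\omega_1+\dots+\omega_i$ along the chain.

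Over each group of three lines, the angle falls by $D=2F(a)-F(2a)$, up to an error of $0.6/m$. To bound $D$, let $0\le x\le a$ and $y=(1-t^2)\tan^2x\le0.032$. Since $\tan2x\ge2\tan x$,

$$F'(x)-F'(2x)\ge t\big[(1+y)^{-1/2}-(1+4y)^{-1/2}\big]\ge ty .$$

Integration gives

$$ta\ \ge\ D=2\int_0^a\big[F'(x)-F'(2x)\big]dx\ \ge\ \tfrac23t(1-t^2)a^3\ \ge\ \frac4m .$$

Thus $\theta_0,\theta_3,\dots,\theta_{3m}$ decreases from $0$ to at most $-3.4$, in steps no larger than $1.1\,ta$. Some $\theta_{3r}$ lies within $0.55\,ta$ of $-\pi$. The probe on $\{0,3r\}$ then violates (10). ∎

### B. Feed-Forward Systems

The remaining constructions are easiest when each bus has no influence on earlier ones. Give each bus $i\ge1$ a *feed* $u_i=\sum_{k<i}a_{ik}v_k$, with nonnegative weights summing to one. The *feed-forward system* is

$$\bar v_i(v_i-u_i)=ts_i,\qquad v_0=1.\tag{11}$$

In the load version we require $\operatorname{Re}s_i\le0$. In the voltage-controlled version we impose $|v_i|=1$ and keep only the imaginary part of (11). The associated *$\varepsilon$-network* has $b_{ik}=\varepsilon^ia_{ik}$ for $k<i$ and injections $\varepsilon^is_i$.

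**Lemma 2.** *If (11) has no solution at some $t\ge0$, neither does the $\varepsilon$-network for small $\varepsilon>0$. A solution of (11) with nonsingular Jacobian is a limit of solutions of the $\varepsilon$-network as $\varepsilon\to0$. If such a solution exists at every $t$ in a compact set, then for small $\varepsilon$ the $\varepsilon$-network is solvable throughout that set.*

*Proof.* Divide the network equation at bus $i$ by $\varepsilon^i$. The result is polynomial in $\varepsilon$ and equals (11) at $\varepsilon=0$. The last two claims follow from the implicit function theorem and a finite cover.

The first claim follows by compactness once all network solutions satisfy $|v_i|\le1$. For a load network, suppose that $|v_i|>1$ is maximal. Every term of $\sum_kb_{ik}(|v_i|^2-\operatorname{Re}\bar v_iv_k)$ is nonnegative, while the sum is at most zero. All neighbors of $i$ therefore have voltage $v_i$. This propagates to the slack bus, a contradiction. ∎

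The Jacobian of (11) is block triangular, so the buses can be examined in order. A voltage-controlled bus can be solved exactly when $|u|\ge t|P|$. Its block is nonsingular when the inequality is strict.

At a load bus with $ts\ne0$, the value $x=|v|^2$ satisfies

$$x^2-\big(|u|^2+2t\operatorname{Re}s\big)x+t^2|s|^2=0,$$

and $x$ determines $v$ through $\bar vu=x-ts$. Solvability requires $|u|^2\ge2t|s|$. If $x>t|s|$, then $x$ is the larger of two distinct roots. In that case $|v-u|<|v|$, so the block $dv\mapsto\bar v\,dv+(v-u)\,d\bar v$ is nonsingular. For $s=-jp$ with $p>0$, the larger root gives

$$v=u\,e^{-j\omega}\cos\omega,\qquad\sin2\omega=2tp/|u|^2,\qquad0<\omega<\pi/4.\tag{12}$$

A *guard* of a load bus is a later bus with the same $s$, fed by that bus alone. It forces $x\ge2t|s|$, so a guarded bus must take the larger root.

### C. Load Networks

**Theorem 4.** *Let $0<\delta\le1/10$ and $n\delta^2\ge5\cdot10^6$. There is an $n$-bus load network with $P_i\le0$ at every PQ bus that has an operating point with $V_i^*\ge1-\delta$ and line angles at most $\delta$, but has no solution for some $\beta\in(1,\sqrt2\,]$.*

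The construction uses two chains that are in phase at $t=1$. For $t<1$, a small difference in voltage makes one lag the other. Averaging the two phasors converts the lag into a new voltage difference, and repeating this step squares the scaled lag each time.

*Proof.* **Construction.** Put $q=\delta/6$. Let $m=2^N$ be the least power of two with $mq^2\ge2^{14}$, and put $\alpha=\sqrt{q/m}$.

A *seed* bus with $s=-q$ is fed by the slack bus. Its larger root gives the voltage $(1+\sqrt{1-4tq})/2$. For $r=1,\dots,N$, stage $r$ consists of two chains $A_r$ and $B_r$, each with $m2^{-r}$ buses. Each chain bus is fed by its predecessor, and the first buses are fed as follows.

- $A_1$ is fed by the slack bus, and $B_1$ by the seed.
- $B_{r+1}$ is fed by the last bus of $B_r$.
- $A_{r+1}$ is fed by the last buses of $A_r$ and $B_r$, with weights inversely proportional to their voltage magnitudes at $t=1$.

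Each chain bus has $s=-jp$, with $p$ chosen so that $\omega=\alpha$ in (12) at $t=1$. Corresponding buses of the two chains are then in phase at $t=1$. The seed and all chain buses receive guards.

Allowing for one final bus, there are $4m<5\cdot10^6/\delta^2$ buses. Unloaded buses attached to the slack bus bring the total to $n$.

**The operating point.** Take the larger root everywhere at $t=1$. The seed voltage is at least $1-2q$, and the voltage of its guard is at least $1-5q$. Chain voltages are at least $(1-2q)\cos^m\alpha\ge1-3q$. A chain guard has $\sin2\omega=2\tan\alpha$, so $\omega\le2\alpha$. All voltages are thus at least $1-5q>1-\delta$, and all line angles are at most $2\alpha<\delta$. The Jacobian is nonsingular.

By Lemma 2, it now suffices to make (11) insolvable at some $t\in[1/2,1)$. If it already is, we are done. Otherwise the guarded voltages and their feeds are uniquely determined, nonzero, and continuous on $[1/2,1]$.

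**Comparing the chains.** Normalize each voltage and feed by its value at $t=1$. Let $\zeta$ be the ratio of the normalized values at corresponding positions of $A_r$ and $B_r$. By (12), one step along the chains acts as

$$\zeta\mapsto\zeta\,\frac{\cos\omega_A}{\cos\omega_B}\,e^{-j(\omega_A-\omega_B)},\qquad\sin2\omega_B=|\zeta|^2\sin2\omega_A.\tag{13}$$

Passing to the next stage acts as $\zeta\mapsto(1+\zeta)/2$. Let $\zeta_r(t)$ be the value at the end of stage $r$, so that $\zeta_r(1)=1$.

We claim that some $\zeta_r(t)$ with $t\in[1/2,1)$ is a negative real number. Suppose not. Then $\Delta_r=-\operatorname{Arg}\zeta_r\in(-\pi,\pi)$ is continuous in $t$, and

$$\Delta_{r+1}=-\operatorname{Arg}\frac{1+\zeta_r}2+\sum_{\text{stage }r+1}(\omega_A-\omega_B).\tag{14}$$

Indeed, the two sides agree modulo $2\pi$, are continuous, and vanish at $t=1$. The same formula holds for $\Delta_1$ without the first term.

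Now fix $t=1/2$, and suppose that $|\zeta|^2\le1-D$ with $D\ge0$ at the start of a stage. By (13), $\omega_A\ge\omega_B$, and the bound on $|\zeta|$ persists through the stage. Normalized feeds have modulus at most $1/0.9$, so $\sin2\omega_B\ge\frac12(0.9)^2\sin2\alpha\ge\alpha/2$. Each step therefore satisfies

$$\omega_A-\omega_B\ge\tfrac12(\sin2\omega_A-\sin2\omega_B)\ge D\alpha/4.\tag{15}$$

The normalized seed voltage is at least $1+q/2$, so the first stage admits $D=q/2$. Inductively, $|\zeta_r|\le1$ and $\Delta_r\ge0$, so the first term of (14) is nonnegative. Convexity in $|\zeta_r|$ gives

$$\Big|\frac{1+\zeta_r}2\Big|^2\le\max\Big\{\frac14,\cos^2\frac{\Delta_r}2\Big\}\le1-\frac{\Delta_r^2}{16}.$$

Hence (14) and (15) yield

$$\Delta_1\ge m\alpha q/16,\qquad\Delta_{r+1}\ge2^{-r-7}m\alpha\,\Delta_r^2 .$$

The numbers $y_r=2^{-r-8}m\alpha\Delta_r$ satisfy $y_1\ge2^{-13}mq^2\ge2$ and $y_{r+1}\ge y_r^2$. Therefore $\Delta_N\ge2^9/\alpha>\pi$, a contradiction. This proves the claim.

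**The final bus.** At some $t_1\in[1/2,1)$, the last buses of some $A_r$ and $B_r$ have opposite phases. Feed the final bus from them, with positive weights that make its feed vanish at $t_1$. Give it $s=-jp$, with $\omega=\alpha$ at $t=1$. The operating point retains its bounds and its nonsingular Jacobian. At $t_1$ the final equation reads $|v|^2=-jt_1p$, which is impossible. ∎

## V. Sets of Solvable Voltages

The margin of [1] refers to the lowest solvable voltage. We next determine what can happen above it.

**Theorem 5.** *A subset of $(0,\infty)$ is the set of solvable $\beta$ for some voltage-controlled network with $P\ne0$ if and only if it is a finite union of closed intervals, single points allowed, that is bounded away from zero and unbounded above. The network can be chosen so that the semidefinite bound of [1] equals the lowest solvable voltage.*

*Proof.* We work with the set $\mathcal T$ of solvable $t\ge0$. It is compact because $P\ne0$, and it contains an interval $[0,t_0]$ with $t_0>0$ by the implicit function theorem. Projections of semialgebraic sets are semialgebraic [12], so $\mathcal T$ is a finite union of intervals. This proves necessity.

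**One narrow gap.** Given $R>\lambda>1$, we construct a network whose set $U$ of insolvable $t\in[0,R]$ satisfies $1\in U\subset(1/\lambda,\lambda)$.

Put $\alpha=2\pi/(3m)$ and $p=\sin\alpha$, where $m\ge3$ is so large that $Rp\le1/2$. Take a feed-forward chain $0,1,\dots,2m+1$ with injections $p$. For each consecutive pair, add a bus with injection $p$ fed by their average. Let $\omega=\arcsin(tp)$. For $0<t\le R$, a chain step of $\pi-\omega$ would give this feed the modulus $\sin(\omega/2)<tp$. Hence $v_i=e^{ji\omega}$ along the chain, and all blocks so far are nonsingular.

The points $1$, $e^{jm\alpha}$, and $e^{j(2m+1)\alpha}$ surround the origin. Choose positive weights so that $u=a_0+a_1v_m+a_2v_{2m+1}$ vanishes at $t=1$. A triangle is determined by its sides up to reflection, so $u=0$ forces $e^{j\omega}=v_{2m+1}/v_m^2=e^{\pm j\alpha}$. Thus $t=1$ is the only zero of $u$ in $[0,R]$.

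Add a bus with feed $u$ and injection $p_0>0$ so small that $|u|>tp_0$ on $[0,R]\setminus(1/\lambda,\lambda)$. Lemma 2 gives the required network.

**Prescribed gaps.** Let $(c,d)$ be a gap of the prescribed set $\mathcal T$, and let $t_{\max}=\max\mathcal T$. Take $\lambda=(d/c)^{1/4}$ and $R=t_{\max}/c$. The set $U$ is a finite union of open intervals, with infimum $u_-$ and supremum $u_+$.

Dividing the injections by $\tau\in[c/u_-,d/u_+]$ gives a network whose insolvable set within $[0,t_{\max}]$ is $\tau U\subset(c,d)$. These sets cover $(c,d)$. To see this, note that $x\in(c,d)$ is covered when $U$ meets $[xu_+/d,\,xu_-/c]$. This interval overlaps $(u_-,u_+)$, and the ratio of its endpoints is at least $u_+/u_-$. It therefore contains points just above $u_-$ or just below $u_+$, and such points lie in $U$.

The two extreme values of $\tau$ cover the ends of $(c,d)$, so finitely many values suffice by compactness.

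Joining networks at their slack buses intersects their solvable sets. Join the networks obtained for all gaps, together with a two-bus network whose solvable set is $[0,t_{\max}]$. The result has solvable set $\mathcal T$. On the two-bus line, the inequality $2|\operatorname{Im}(v_1\bar v_0)|\le|v_0|^2+|v_1|^2$ is a semidefinite certificate that $t\le t_{\max}$. The bound of [1] is therefore exact. ∎

## VI. Numeric Example

This example shows that Theorem 1 needs the lossless assumption. It also tests the indicator proposed in [1], where a voltage margin of at least one, together with a dual matrix of nullity at most two, is taken as strong evidence of solvability.

Buses 1 and 2 are PV buses, and all three voltage magnitudes equal $\beta$. Line $\{0,1\}$ has admittance $-j0.02$, and line $\{1,2\}$ has admittance $2.5-j10$. The injections are $P_1=2.9$ and $P_2=-2.7$ per unit. With $x=\sin\theta_{01}$, the two active power equations reduce to

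$$\sin\theta_{12}=0.28t+0.001x,\qquad\cos\theta_{12}=1-0.04t-0.004x .$$

At $\beta=1$ there is a solution with $\theta_{01}=0$ and $\theta_{12}\approx16.3^\circ$. In general, a solution exists exactly when

$$H(t,x)=0.08\,t(t-1)-(0.008-0.00088t)\,x+0.000017x^2$$

vanishes for some $|x|\le1$. The function $H$ is positive for $t>2$ and decreasing in $x$ for $t\le2$. Solvability is thus equivalent to $H(t,1)\le0\le H(t,-1)$. Solving the two quadratics gives Table I.

**Table I. Solvability of the three-bus system**

| Controlled voltage $\beta$ | Solution exists |
|---|---|
| below 0.9617 | No |
| 0.9617 to 1.0543 | Yes |
| between 1.0543 and 2.9962 | No |
| 2.9962 and above | Yes |

The semidefinite relaxation replaces $H=0$ by $H\le0$, so it has the same minimum voltage, $0.9617$. It is strictly feasible because $H(1/2,0)<0$. The dual optimum is therefore attained with no duality gap.

In Hermitian form, an optimal dual matrix is singular and tridiagonal. Its off-diagonal entries are proportional to $\lambda_1$ and $\lambda_1y+\lambda_2\bar y$, where $y=2.5-j10$ and $\lambda_1,\lambda_2$ are the real active power multipliers. We have $\lambda_1\ne0$, since the problem without the equation at bus 1 is solvable at $t=2$. Both entries are therefore nonzero, and the complex nullity is one. The real matrix used in [1] has nullity two.

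At a specified voltage of $1.06$, the margin is $1.06/0.9617\approx1.10$ and the nullity is two, yet the power flow equations have no solution.

## VII. Conclusion and Future Work

For lossless inductive networks and operating points without winding, we have determined the order of stress up to which raising the controlled voltages must preserve solvability. It is a line angle of order $n^{-1/3}$ in voltage-controlled networks and a voltage drop of order $n^{-1/2}$ in load networks. We have also shown that an exact lowest solvable voltage is compatible with any finite pattern of gaps above it.

Two questions remain open. Our persistence proofs do not cover networks that contain both PV buses and PQ loads, and the sharp law there may combine the two mechanisms. It is also unknown whether the thresholds improve when all line susceptances are comparable.
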